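# The Credibility Capacity of Influence Networks with Weak Ties

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recent game-theoretic model explains discrete public actions in opinion dynamics as the only credible outcome of one strategic broadcast. We ask what the same agents can communicate under *any* protocol, including long conversations, private channels, and mediators. We study one opinion update with independent, symmetrically distributed opinions. Every agent has many sources of comparable weight, non-negligible influence and persuasion drive, and inertia bounded away from zero and one. As the minimum in-degree grows, we determine the largest share of social information that can be transmitted in equilibrium, uniformly over all such directed networks. This *credibility capacity* is approached by exact truthful equilibria with a mediator, and all nearly optimal equilibria induce nearly the same update rule. Public conversation of any length is asymptotically no better than a binary ballot, and the capacity is strictly larger. Under a uniform prior, each sender's optimal signaling function is an explicit smooth sigmoid, although all receivers are Bayesian.

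**Index Terms**—Cheap talk, mediation, network games, opinion dynamics.

## I. Introduction

Models of opinion dynamics differ in what neighbors get to see. It may be the opinion itself [1], a saturated version of it [2], or a discrete action, as in continuous-opinion discrete-action (CODA) models [3], [4]. Munif, Couthures, Varma, Lasaulce, and Başar [5] derive all three from one game. A sender with little leverage over its audience wants to exaggerate. Naive listeners then receive a saturated signal. Bayesian listeners receive a quantized one, which becomes essentially binary when ties are weak.

That derivation fixes the protocol: every agent broadcasts once. It therefore leaves open whether discreteness comes from the incentives or from the protocol. In the Crawford–Sobel game [6], conversation [7] and mediation [8] can improve on one-shot talk. In a class of one-sender games with state-dependent bias, however, no mediator helps [9].

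Less is known with many senders. Kawamura [10] showed that one-round consultation of a large population becomes binary. Work on networks studies one round of direct messages [11]–[13], and mediation with two audiences has been studied for a single sender [14]. Best et al. [15] find the optimal large-population mechanism for one receiver with a binary decision. Dai and Merotto [16] characterize when a mediator can transmit any information in symmetric linear-quadratic games. These results do not answer the following question: *How much can be credibly communicated over an influence network when the protocol is unrestricted, and which communication law attains the limit?*

We answer it for the stage game of [5] on networks with weak ties (Standing Assumption 1), up to errors that vanish as the minimum in-degree grows. The contributions are as follows.

1) We prove a capacity theorem with matching converse and achievability parts (Theorem 1). The capacity is a minimum over two parameters per agent, and it determines the update rule of every nearly optimal equilibrium.

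2) We prove a one-bit law: no public conversation improves on a binary ballot (Theorem 2). This extends the foundation of CODA from one protocol to all public ones.

3) We solve the optimal signaling law under a uniform prior (Theorem 3). It is a sigmoid, and the network sets only its height and width.

4) We show that the capacity lies strictly between the ballot and full revelation. With common inertia, equal weights minimize it, and the minimum does not depend on the graph (Proposition 2).

The gain comes from personalization. The mediator lets a strong report push each listener slightly further toward the listener's *own* side. The sender dislikes the resulting dispersion, which plays the role of burned money [17]. That a receiver's private information can discipline a sender is known from [18]. Our proofs also use the envelope formula [19], the principle that few agents can be pivotal [20], and multipliers on the receivers' optimality conditions, as in information design [21].

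**Notation.** Let $\phi$ be the prior density, $\sigma^2=\mathbb E[x^2]$, and $m=\mathbb E|x|$. Let $\mathcal H$ be the space of mean-zero functions in $L^2(\phi)$, with $\langle f,g\rangle=\mathbb E[fg]/\sigma^2$. We write $x$ for the identity function, so $\|x\|=1$, and set

$$u(x)=m\operatorname{sgn}x,\qquad \rho=\|u\|^2=\langle x,u\rangle=m^2/\sigma^2<1 .$$

For the uniform prior, $\rho=3/4$. The variable $v\sim\phi$ stands for a listener's own opinion.

## II. Opinion Formation under Arbitrary Protocols

There are $N$ agents and a row-stochastic matrix $[w_{ki}]$ with zero diagonal. If $w_{ki}>0$, then $i$ is a *source* of $k$, and $k$ belongs to the *audience* $\mathcal N_i^{\mathrm A}$ of $i$. Agent $k$ has $d_k$ sources. Sums involving a pair $(k,i)$ run over edges only.

**Standing Assumption 1 (Weak ties).** The private opinions $x_i\in[-1,1]$ are independent, with a common even density $\phi$ bounded away from zero. There are $K\ge2$ and $d\ge1$ such that, for all agents and edges,

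$$d_k\ge d,\quad \frac1K\le d_kw_{ki}\le K,\quad \sum_kw_{ki}\ge\frac1K,\quad \frac1K\le\alpha_k\le1-\frac1K,\quad \beta_k\ge\frac1K,$$

where $\alpha_k$ is the inertia and $\beta_k$ the persuasion drive.

No symmetry or connectivity of the graph is required, and $N$ may be arbitrarily large relative to $d$. Positive constants $c,C$ depend only on $K$ and $\phi$, and $\asymp$ means equality up to such constants. A term $o(1)$ depends only on $d,K,\phi$ and vanishes as $d\to\infty$.

Define

$$a_{ki}=(1-\alpha_k)w_{ki},\quad n_k=\sum_ia_{ki}^2,\quad \pi_{ki}=\frac{a_{ki}^2}{n_k},\quad S_i=\sum_ka_{ki},\quad \pi_i=\sum_k\pi_{ki}.$$

Then $\sum_i\pi_{ki}=1$, $\sum_i\pi_i=N$, and

$$a_{ki}\asymp\pi_{ki}\asymp n_k\asymp1/d_k,\qquad \pi_i\asymp S_i\ge c. \tag{1}$$

The exaggeration factor $S_i/\sum_ka_{ki}^2$ of [5] is at least $d/K$, so this is the regime of strong exaggeration.

### A. Protocols and Agent Objectives

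As in [5], agent $i$ chooses an updated opinion $z_i\in[-1,1]$ and pays

$$\alpha_i(z_i-x_i)^2+(1-\alpha_i)\Big(z_i-\sum_jw_{ij}x_j\Big)^2+\beta_i\sum_{k\in\mathcal N_i^{\mathrm A}}(z_k-x_i)^2. \tag{2}$$

**Definition 1 (Protocol and equilibrium).** A *protocol* consists of any finite number of rounds. In each round, the agents and possibly a mediator send costless messages, from standard Borel spaces, to specified recipients. The mediator follows a fixed randomized rule and sees only the messages sent to it. After the last round, all agents update simultaneously. The protocol is *public* if everyone sees every message. An *equilibrium* is a Bayesian Nash equilibrium, possibly in mixed strategies.

Write $z_k=\alpha_kx_k+y_k$ and $\theta_k=\sum_ia_{ki}x_i$. The first two terms of agent $k$'s cost equal $(y_k-\theta_k)^2$ plus a quantity that no strategy affects. In equilibrium, therefore,

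$$y_k=\mathbb E[\theta_k\mid\text{information of }k]. \tag{3}$$

### B. Efficiency

**Definition 2 (Efficiency).** The *efficiency* of an equilibrium is the average share of social information that reaches a listener:

$$\eta=1-\frac1N\sum_k\frac{\mathbb E(y_k-\theta_k)^2}{\mathbb E\theta_k^2}=\frac1N\sum_k\frac{\mathbb Ey_k^2}{\sigma^2n_k}.$$

Silence gives $\eta=0$, and DeGroot averaging corresponds to $\eta=1$.

In the *ballot*, there are two messages and everyone announces $\operatorname{sgn}x_i$. Then $y_k=\sum_ia_{ki}u(x_i)$ and $\eta=\rho$. The ballot is an equilibrium, because both messages give the same $\mathbb Ez_k^2$ and the sincere one moves the audience toward the sender.

## III. Credibility Constraints and Network-to-Scalar Reduction

### A. Influence Kernels

A *kernel* $h$ assigns to each edge a square-integrable function $h_{ki}(v,x)$ with $h_{ki}(v):=h_{ki}(v,\cdot)\in\mathcal H$. It describes the update rule

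$$z_k=\alpha_kx_k+y_k^h,\qquad y_k^h=\sum_ia_{ki}h_{ki}(x_k,x_i).$$

The squared distance of an equilibrium from this rule is

$$\operatorname{dist}(h)=\frac1N\sum_k\frac{\mathbb E(y_k-y_k^h)^2}{\sigma^2n_k}.$$

Let $\overline{\mathbb E}$ denote the average $\frac1N\sum_{k,i}\pi_{ki}\mathbb E_v$, and put $\eta[h]=\overline{\mathbb E}\langle x,h\rangle$. The *pull* and the *toll* of sender $i$ are

$$F_i[h]=\sum_ka_{ki}\mathbb E_v[h_{ki}(v)],\qquad G_i[h]=\sum_ka_{ki}\alpha_k\mathbb E_v[v\,h_{ki}(v)].$$

We call $s_i=F_i/S_i$ the *effective signaling function*. For one broadcast, it coincides with that of [5].

Define

$$(\Gamma F)(x)=xF(x)-\int_0^xF(t)\,dt-\text{const},$$

where the constant makes the mean zero. The operator $\Gamma$ is bounded on $\mathcal H$ because $\phi$ is bounded below. It maps odd functions to even ones, and $\Gamma u=0$. For Lipschitz $F$ we have $(\Gamma F)'=xF'$. Finally, the *slack* of $g\in\mathcal H$ is

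$$\Delta(g)=\langle x,g\rangle-\|g\|^2=\tfrac14-\|g-x/2\|^2 .$$

**Definition 3 (Credible and calibrated kernels).** A kernel is *credible* if every $F_i[h]$ is nondecreasing and $G_i[h]=\Gamma F_i[h]$. It is *calibrated* if $\sum_i\pi_{ki}\Delta(h_{ki}(v))\ge0$ for every $k$ and almost every $v$.

Both conditions are convex. With $|g|_{k,v}^2=\sum_i\pi_{ki}\|g_{ki}(v)\|^2$, calibration reads $|h-x/2|_{k,v}\le1/2$. For a small constant $\gamma=\gamma(K,\phi)>0$, the kernel

$$h^\circ_{ki}(v)=\gamma\Big(x+\frac{v\,\Gamma x}{\sigma^2\alpha_k}\Big) \tag{4}$$

is credible and has $\Delta(h^\circ_{ki}(v))\ge\gamma/2$ everywhere.

**Lemma 1 (Kernel of an equilibrium).** *For any equilibrium of any protocol, define $h$ by $a_{ki}h_{ki}(v,r)=\mathbb E[y_k\mid x_k=v,\ x_i=r]$. Then:*

*i) $h$ is calibrated, $\eta=\eta[h]$, and every kernel $g$ satisfies*

$$\operatorname{dist}(g)=\overline{\mathbb E}\Delta(h)+\overline{\mathbb E}\|h-g\|^2. \tag{5}$$

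*ii) There are $e_{ki}\in\mathcal H$, with $\sum_i\pi_{ki}\|e_{ki}\|^2\le C/d$ for every $k$, such that $h_{ki}(v)+v\,e_{ki}$ is credible.*

*Proof.* i) By (3), $\mathbb E[y_k\mid x_k]=0$, so $h$ is a kernel. Also by (3),

$$\mathbb E[y_k^2\mid x_k=v]=\mathbb E[y_k\theta_k\mid x_k=v]=\sigma^2n_k\sum_i\pi_{ki}\langle x,h_{ki}(v)\rangle .$$

This gives $\eta=\eta[h]$. Since the opinions are independent, Bessel's inequality bounds the left side below by $\sigma^2n_k|h|_{k,v}^2$, which is calibration. Expanding the square gives $\operatorname{dist}(g)=\overline{\mathbb E}[\langle x,h\rangle-2\langle h,g\rangle+\|g\|^2]$, which is (5).

ii) Let $V_{ki}$ and $R_i$ be the centered versions of $r\mapsto\mathbb E[y_k^2\mid x_i=r]$ and $r\mapsto\mathbb E[(y_i-\theta_i)^2\mid x_i=r]$.

Type $x$ of agent $i$ can communicate as type $r$ and then add $\alpha_ix$ to the $y_i$ that type $r$ would choose. Up to terms independent of $r$, the expected cost of doing so is $2\beta_i$ times

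$$\widetilde G_i(r)-xF_i[h](r),\qquad \widetilde G_i=G_i[h]+\frac12\sum_kV_{ki}+\frac{R_i}{2\beta_i}. \tag{6}$$

On a set of types of full measure, $r=x$ minimizes (6). Hence $xF_i(x)-\widetilde G_i(x)$ is a maximum of affine functions, with subgradient $F_i(x)$. It follows that $F_i$ is nondecreasing and $\widetilde G_i=\Gamma F_i$.

Set

$$e_{ki}=\frac1{2\sigma^2\alpha_k}\Big(\frac{V_{ki}}{a_{ki}}+\frac{R_i}{\beta_iS_i}\Big).$$

Adding $v\,e_{ki}$ leaves $F_i$ unchanged and turns $G_i$ into $\widetilde G_i$. Bessel's and Jensen's inequalities give

$$\sigma^2\sum_i\|V_{ki}\|^2\le\mathbb Ey_k^4\le\mathbb E\theta_k^4\le3n_k^2 .$$

Moreover $|R_i|\le\sigma^2n_i$. The bound on $e_{ki}$ now follows from (1). ∎

### B. The Scalar Problem

For $\kappa>0$, let

$$J_\kappa(f)=\|f-x\|^2+\kappa^{-2}\|\Gamma f\|^2,\qquad \ell(\kappa)=\min\{J_\kappa(f): f\in\mathcal H\text{ nondecreasing}\}.$$

This problem weighs the distortion of a signal against the toll needed to make it credible.

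**Lemma 2 (Scalar optimum).** *The minimizer $f_\kappa$ is unique, odd, and continuous in $\kappa$ as an element of $\mathcal H$. For every nondecreasing $F\in\mathcal H$,*

$$\langle f_\kappa-x,F\rangle+\kappa^{-2}\langle\Gamma f_\kappa,\Gamma F\rangle\ge0, \tag{7}$$

*with equality at $F=f_\kappa$. The function $\ell$ is nonincreasing, and $0<\ell(\kappa)=1-\langle x,f_\kappa\rangle<1-\rho$.*

*Proof.* We minimize a strongly convex quadratic over a closed convex cone. This gives existence, uniqueness, (7), and $J_\kappa(f)\ge\ell(\kappa)+\|f-f_\kappa\|^2$. Since $\|f_\kappa\|\le2$, the last inequality yields $\|f_{\kappa'}-f_\kappa\|^2\le C|\kappa^{-2}-\kappa'^{-2}|$.

Oddness follows from the invariance of the problem under $f(x)\mapsto-f(-x)$. Monotonicity of $\ell$ is immediate, and equality in (7) gives its formula. It is positive because $\Gamma x\ne0$. Finally,

$$J_\kappa(u+t(x-u))=(1-t)^2(1-\rho)+t^2\kappa^{-2}\|\Gamma x\|^2<1-\rho$$

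for small $t>0$. ∎

### C. Decoupling by Prices

Credibility constrains each sender separately, while calibration couples senders who share a listener. We remove the coupling with multipliers.

A *price profile* $\lambda$ consists of bounded, even, measurable functions $\lambda_k:[-1,1]\to[\sqrt\rho,\infty)$. With sums over $k\in\mathcal N_i^{\mathrm A}$, let

$$A_i=\sum_kn_k\mathbb E\frac1{\lambda_k(v)},\quad B_i=\sum_kn_k\alpha_k^2\,\mathbb E\frac{v^2}{\lambda_k(v)},\quad T_i=\sum_ka_{ki}\mathbb E\frac{1+\lambda_k(v)}{2\lambda_k(v)},$$

and let $\kappa_i=\sqrt{B_i/A_i}\le1$.

**Definition 4 (Credibility capacity).** The *credibility capacity* is $\mathrm{Cap}=\inf_\lambda D(\lambda)$, where

$$D(\lambda)=\frac1N\sum_k\mathbb E\frac{(1+\lambda_k(v))^2}{4\lambda_k(v)}-\frac1N\sum_i\frac{T_i^2}{A_i}\,\ell(\kappa_i). \tag{8}$$

Each price profile also defines a kernel $h^\lambda$. Put $p_i=\frac{T_i}{A_i}(f_{\kappa_i}-x)$ and $q_i=\frac{T_i}{B_i}\Gamma f_{\kappa_i}$, and set

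$$P_{ki}(v)=x+\frac{2n_k}{a_{ki}}\big(p_i+\alpha_kv\,q_i\big),\qquad h^\lambda_{ki}(v)=\frac x2+\frac{P_{ki}(v)}{2\lambda_k(v)}. \tag{9}$$

Let $L(h;\lambda)=\overline{\mathbb E}[\langle x,h\rangle+\lambda\Delta(h)]$.

**Proposition 1 (Network-to-scalar reduction).**

*i) The kernel $h^\lambda$ is credible, with $F_i[h^\lambda]=T_if_{\kappa_i}$ and $L(h^\lambda;\lambda)=D(\lambda)$. Also $\|P_{ki}(v)\|\ge\sqrt\rho$. Every credible $h$ satisfies*

$$L(h;\lambda)\le D(\lambda)-\overline{\mathbb E}\big[\lambda\|h-h^\lambda\|^2\big]. \tag{10}$$

*ii) The infimum of $D$ is attained at a profile of the form $\lambda_k^*(v)=\sqrt{b_k+b_k'v^2}$, with $b_k\ge\rho$ and $b_k'\ge0$.*

*Proof.* i) Since prices are even, $F_i[h^\lambda]=T_ix+A_ip_i=T_if_{\kappa_i}$ and $G_i[h^\lambda]=B_iq_i=T_i\Gamma f_{\kappa_i}$. Next,

$$\langle x,g\rangle+\lambda\Delta(g)=\frac{(1+\lambda)^2}{4\lambda}-\lambda\Big\|g-\frac{1+\lambda}{2\lambda}x\Big\|^2. \tag{11}$$

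Evaluate the last term at $g=h^\lambda_{ki}(v)$ and apply $\sum_k\pi_{ki}\mathbb E_v$. The result is $A_i\|p_i\|^2+B_i\|q_i\|^2=T_i^2\ell(\kappa_i)/A_i$. Thus $L(h^\lambda;\lambda)=D(\lambda)$.

Taking $F=u$ in (7) gives $\langle p_i,u\rangle\ge0$, and $\langle q_i,u\rangle=0$ by parity. Hence $\langle P_{ki}(v),u\rangle\ge\rho$, and so $\|P_{ki}(v)\|\ge\sqrt\rho$.

For credible $h$, (7) gives

$$\overline{\mathbb E}\langle P-x,h\rangle=\frac2N\sum_i\big(\langle p_i,F_i[h]\rangle+\langle q_i,G_i[h]\rangle\big)\ge0,$$

with equality at $h^\lambda$. Add this quantity to $L$ and complete the square. For any price profile $\lambda'$, we obtain

$$L(h;\lambda')\le\overline{\mathbb E}\Big[\frac{\langle P,x\rangle}2+\frac{\lambda'}4+\frac{\|P\|^2}{4\lambda'}-\lambda'\Big\|h-\frac x2-\frac P{2\lambda'}\Big\|^2\Big], \tag{12}$$

with equality at $(h,\lambda')=(h^\lambda,\lambda)$. The choice $\lambda'=\lambda$ proves (10).

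ii) Let $\lambda_k'(v)=|P|_{k,v}$. This has the stated form because $p_i$ is odd and $q_i$ is even. It minimizes the average of the first three terms in (12), so taking $h=h^{\lambda'}$ gives $D(\lambda')\le D(\lambda)$. On this finite-dimensional family, $D$ is continuous. It is also coercive, since $D(\lambda)\ge L(h^\circ;\lambda)\ge\frac\gamma2\overline{\mathbb E}\lambda$. ∎

Fix a minimizer $\lambda^*$ and write $h^*=h^{\lambda^*}$.

## IV. The Capacity Theorem

**Theorem 1 (Credibility capacity).** *Under Standing Assumption 1:*

*i) **Converse and rigidity.** Every equilibrium of every protocol satisfies*

$$\eta+\frac{\sqrt\rho}2\operatorname{dist}(h^*)\le\mathrm{Cap}+\frac C{\sqrt d}.$$

*ii) **Achievability.** For every $\varepsilon>0$ there is $d_0(\varepsilon,K,\phi)$ such that, if $d\ge d_0$, some protocol has an exact perfect Bayesian equilibrium with $\eta\ge\mathrm{Cap}-\varepsilon$. Each agent sends one private report to a mediator and receives one private real number. Truthful reporting is the unique optimal report of every type.*

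*Consequently, the supremum of $\eta$ over all protocols and equilibria is within $o(1)$ of $\mathrm{Cap}$.*

*Proof.* i) Take $h$ and $e$ from Lemma 1. Then

$$|h+ve-x/2|_{k,v}\le\tfrac12+C/\sqrt d,\qquad |h^\circ-x/2|_{k,v}\le\tfrac12-c .$$

Hence, for some $\delta\in[0,1]$ with $\delta\le C/\sqrt d$, the credible kernel $h'=(1-\delta)(h+ve)+\delta h^\circ$ is calibrated. Since $\lambda^*\ge\sqrt\rho$, (10) gives

$$\eta[h']+\sqrt\rho\,\big(\overline{\mathbb E}\Delta(h')+\overline{\mathbb E}\|h'-h^*\|^2\big)\le\mathrm{Cap}.$$

We have $|h'-h|_{k,v}\le C/\sqrt d$, so replacing $h'$ by $h$ changes $\eta[\cdot]$ and $\overline{\mathbb E}\Delta$ by at most $C/\sqrt d$. The claim follows from (5), $\overline{\mathbb E}\Delta(h)\ge0$, and

$$\|h-h^*\|^2\le2\|h'-h^*\|^2+2\|h'-h\|^2 .$$

ii) See Appendix B. ∎

The construction in part ii) starts from the following lemma. Its main point is that the regularity bound does not depend on the network, even though individual prices may be large.

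**Lemma 3 (Regular kernels suffice).** *For every $\varepsilon>0$ there is $M(\varepsilon,K,\phi)$ such that some credible, calibrated kernel has $\eta[h]\ge\mathrm{Cap}-\varepsilon$ and has every $h_{ki}(v,\cdot)$ $M$-Lipschitz.*

*Proof.* See Appendix A. ∎

Together with (10), the lemma gives a second formula for the capacity:

$$\mathrm{Cap}=\sup\{\eta[h]:h\text{ credible and calibrated}\}. \tag{13}$$

## V. Classification of Signaling Regimes

Call a network *homogeneous* if $w_{ki}=1/d_k$ on every edge and all agents have the same inertia. Degrees may still differ.

Call an equilibrium *impersonal* if each $x_k$ is independent of the pair formed by $y_k$ and the other agents' opinions. This holds, for example, when a mediator collects reports once and its reply to $k$ does not use $k$'s report.

### A. Public Conversation: Binary Signaling

**Theorem 2 (One-bit law).** *Under Standing Assumption 1, suppose that either (a) the protocol is public, or (b) the network is homogeneous and the equilibrium is impersonal. Then*

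$$\eta+\operatorname{dist}(u)\le\rho+o(1),$$

*where $u$ denotes the ballot kernel $h_{ki}(v)=u$. The error does not depend on the number of rounds.*

Thus the ballot is asymptotically optimal in both classes, and any equilibrium that matches it has asymptotically the same updates.

*Proof.* Take $h$ and $e$ from Lemma 1. We first show that

$$\pi_is_i=\sum_k\pi_{ki}\mathbb E_vh_{ki}(v),\qquad \|G_i[h]\|\le CS_i/\sqrt d. \tag{14}$$

In case (b), the ratio $\pi_{ki}/a_{ki}$ is constant and $G_i[h]=0$, so (14) holds.

In case (a), each message is a function of the past transcript and one party's private data, including its random seed. By induction, these data remain independent across parties given the transcript. Hence $y_k=\sum_ja_{kj}\hat x_j$, where $\hat x_j$ is the public posterior mean.

For distinct $k,i,j$, the variable $\hat x_j$ is also the mean of $x_j$ given the transcript, $x_k$, and $x_i$. Therefore $\mathbb E[\hat x_j\mid x_k,x_i]=0$. It follows that $\mathbb E_vh_{ki}(v)=\mathbb E[\hat x_i\mid x_i=\cdot\,]$ does not depend on $k$, and that

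$$|G_i[h]|=\Big|\mathbb E\Big[\hat x_i\sum_ka_{ki}\alpha_kx_k\Bigm|x_i\Big]\Big|\le\Big(\sum_ka_{ki}^2\Big)^{1/2}\le\frac{CS_i}{\sqrt d}.$$

This proves (14).

Lemma 1 gives $S_i\Gamma s_i=G_i[h]+\sigma^2\sum_ka_{ki}\alpha_ke_{ki}$. By (1), (14), and Jensen's inequality,

$$\frac1N\sum_i\pi_i\|\Gamma s_i\|^2\le\frac Cd,\qquad \frac1N\sum_i\pi_i\|s_i\|^2\le\overline{\mathbb E}\|h\|^2\le1. \tag{15}$$

If $\Gamma f=0$, then some primitive $U$ of $f$ satisfies $xU'=U$. So $f$ is constant on each side of zero, and the null space of $\Gamma$ in $\mathcal H$ is spanned by $u$. Since $x-u$ is orthogonal to $u$, it lies in the closure of the range of the adjoint $\Gamma^*$.

Given $\varepsilon>0$, choose $g\in\mathcal H$ with $\|x-u-\Gamma^*g\|\le\varepsilon$. By (5), (14), and (15),

$$\eta+\operatorname{dist}(u)=\rho+\frac2N\sum_i\pi_i\langle s_i,x-u\rangle\le\rho+2\varepsilon+\frac{C\|g\|}{\sqrt d}.$$

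The function $g$ depends only on $\varepsilon$ and $\phi$, which completes the proof. ∎

### B. Optimal Mediation: Sigmoidal Signaling

By Proposition 1, the optimal effective signaling function is $s_i^*=(T_i/S_i)f_{\kappa_i}$, evaluated at the prices $\lambda^*$.

**Theorem 3 (Closed form under a uniform prior).** *Let $\phi$ be uniform and $\vartheta=\arctan(1/\kappa)$. Then*

$$f_\kappa(x)=\frac1{2\vartheta}\Big(\arctan\frac x\kappa+\frac{\kappa x}{\kappa^2+x^2}\Big),\qquad 1-\ell(\kappa)=\frac34\Big(1-\kappa^2+\frac\kappa\vartheta\Big). \tag{16}$$

*In particular, every $s_i^*$ is smooth, odd, strictly increasing, and strictly concave on $[0,1]$.*

*Proof.* Let $f$ be the function in (16). Its derivative is $\kappa^3/(\vartheta(\kappa^2+x^2)^2)$, which gives the stated shape.

Put $U(x)=\frac12\big(x-\vartheta^{-1}\arctan(x/\kappa)\big)$. Then $U(\pm1)=0$, $f=x-(xU)'$, and

$$\Gamma f=\frac{\kappa x^2}{2\vartheta(\kappa^2+x^2)}-\text{const}=\kappa^2U'. \tag{17}$$

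For $F\in\mathcal H$, integration by parts gives

$$\kappa^{-2}\langle\Gamma f,\Gamma F\rangle=\langle xU'+U,F\rangle=\langle x-f,F\rangle .$$

Thus $f$ is a stationary point of the convex functional $J_\kappa$, and $f=f_\kappa$. Finally,

$$\langle x,f\rangle=\frac3{2\vartheta}\Big(\vartheta-\int_0^1x\arctan\frac x\kappa\,dx\Big),$$

and the integral equals $\frac12\big((1+\kappa^2)\vartheta-\kappa\big)$. ∎

**Remark 1 (Form of the optimal update).** The family (16) runs from the ballot ($\kappa\to0$) to linear exchange ($\kappa\to\infty$). The optimal rule (9) also contains a positive multiple of $x_k\,(\Gamma f_{\kappa_i})(x_i)$. By (17), this term pushes listener $k$ further toward its own side as $|x_i|$ grows. In [5], saturation arises with naive receivers. Here it arises with Bayesian receivers, because the additional term makes it credible.

### C. The Role of the Network

**Proposition 2 (Comparison of networks).** *Under Standing Assumption 1:*

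*i) On every network,*

$$\rho+c\le1-\frac1N\sum_k\ell(\alpha_km)\le\mathrm{Cap}\le1-c .$$

*ii) All homogeneous networks with inertia $\alpha$ have the same capacity $\mathrm{Cap}_0(\alpha)$ and the same function $h^*_{ki}$ on every edge. Moreover,*

$$1-\ell(\alpha m)\le\mathrm{Cap}_0(\alpha)\le1-\ell(\alpha\sigma).$$

*Every network with common inertia $\alpha$ has $\mathrm{Cap}\ge\mathrm{Cap}_0(\alpha)$.*

*iii) Suppose that inertia is common, all in- and out-degrees equal $d$, the weights are doubly stochastic, and $d\sum_iw_{ki}^2=H$ for all $k$. Then $\mathrm{Cap}\ge1-(1-\rho)/H$.*

*Proof.* i) With $\kappa=\alpha_km$, take $h_{ki}(v)=f_\kappa+\operatorname{sgn}(v)\,\Gamma f_\kappa/\kappa$. This kernel is credible, and its slack is zero by the equality case of (7). The lower bounds follow from (13) and Lemma 2. For the upper bound, (1) gives $D(1)\le1-c\,\ell(1)$.

ii) Define $\mathrm{Cap}_0(\alpha)$ as the supremum of $\mathbb E_v\langle x,g(v)\rangle$ over single functions $g$ such that

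$$\mathbb E_vg\text{ is nondecreasing},\qquad \alpha\,\mathbb E_v[vg]=\Gamma\,\mathbb E_vg,\qquad \Delta(g(v))\ge0\ \text{a.e.}$$

Placing $g$ on every edge gives $\mathrm{Cap}\ge\mathrm{Cap}_0(\alpha)$.

On a homogeneous network, $\pi_{ki}=a_{ki}/(1-\alpha)$. The average $\frac1N\sum_{k,i}\pi_{ki}h_{ki}$ of a credible, calibrated kernel is then an admissible $g$ with the same value, by concavity of $\Delta$. This proves equality. By (10), a fixed maximizing sequence of functions $g$ converges to $h_{ki}^*$ on every edge of every such network. The two bounds follow from part i) and $D(1)=1-\ell(\alpha\sigma)$.

iii) Take $h_{ki}(v)=x-t_{ki}(x-u)$ with $t_{ki}=1/(dw_{ki})$. Then $F_i=(1-\alpha)u$ and $G_i=0$, so $h$ is credible. Its slack is $(1-\rho)t_{ki}(1-t_{ki})$, and

$$\sum_i\pi_{ki}t_{ki}=\sum_i\pi_{ki}t_{ki}^2=1/H .$$

Hence $h$ is calibrated and $\eta[h]=1-(1-\rho)/H$. ∎

**Remark 2 (Network design).** The number $H$ can be made arbitrarily large by allowing a large $K$. Uneven ties can therefore bring the capacity arbitrarily close to one. Public conversation on the same networks stays at $\rho+o(1)$.

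## VI. Numerical Illustration

Table I evaluates (16) and Proposition 2 ii) for homogeneous networks under the uniform prior. The bounds are rounded outward.

**Table I. Best equilibrium efficiency as $d\to\infty$**

| Inertia $\alpha$ | Public or impersonal (binary) | All protocols (sigmoidal) |
|---|---|---|
| 0.25 | 0.750 | 0.803 to 0.811 |
| 0.50 | 0.750 | 0.844 to 0.856 |
| 0.75 | 0.750 | 0.876 to 0.889 |
| 0.90 | 0.750 | 0.892 to 0.905 |

At $\alpha=0.5$, personalized mediation recovers about two fifths of what the ballot loses. Higher inertia raises the exaggeration factor in [5], yet it raises the capacity in the table. The reason is that a listener's attachment to its own opinion is what lets the mediator charge the toll.

## VII. Conclusion

For the network game of [5] with weak ties, we have determined how much information any protocol can transmit in equilibrium, and which update rule attains that amount. Binary expression is asymptotically optimal when communication is public. A mediator that personalizes its messages does strictly better, and under a uniform prior it induces a sigmoidal signaling law.

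The results concern one opinion update, preceded by arbitrarily many rounds of communication. They do not cover repeated updates, correlated opinions, or bounded degrees. We also leave open the sharp rate of convergence in $d$, and whether private conversation can reach the capacity without a mediator.

## Appendix

### A. Proof of Lemma 3

Let $\mathcal K_M$ be the set of credible kernels with $h_{ki}(-v,-x)=-h_{ki}(v,x)$ that are $M$-Lipschitz in $x$. This set is convex, closed, and bounded in $L^2$, hence weakly compact. It is a product over senders, and it contains $h^\circ$ for large $M$.

In this proof, $\lambda$ ranges over all bounded even profiles with $\lambda\ge0$. For $h\in\mathcal K_M$, the slack is even in $v$. So $\inf_\lambda L(h;\lambda)$ equals $\eta[h]$ if $h$ is calibrated, and $-\infty$ otherwise.

The function $L$ is concave and weakly upper semicontinuous in $h$, and affine and continuous in $\lambda$. Sion's minimax theorem [22] therefore gives $\max_h\inf_\lambda L=\inf_\lambda\max_hL$. It suffices to find, for each $\lambda$, a kernel $h\in\mathcal K_M$ with $L(h;\lambda)\ge\mathrm{Cap}-\varepsilon$, where $M$ depends only on $\varepsilon,K,\phi$.

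If $\overline{\mathbb E}\lambda\ge2/\gamma$, then $L(h^\circ;\lambda)\ge1\ge D(1)\ge\mathrm{Cap}$. Otherwise, the numbers $\bar\lambda_i=1+\pi_i^{-1}\sum_k\pi_{ki}\mathbb E\lambda_k$ satisfy

$$\frac1N\sum_i\pi_i\bar\lambda_i\le1+\frac2\gamma. \tag{18}$$

*Step 1: Clipping the prices.* For $\Lambda\ge1/\sqrt\rho$, let $\lambda'$ be $\lambda$ clipped to $[\sqrt\rho,\Lambda]$. Compute $A_i,B_i,T_i,\kappa_i$, and $P$ at $\lambda'$. By Cauchy–Schwarz,

$$cS_i^2\le\Big(\sum_ka_{ki}\alpha_km\Big)^2\le B_i\sum_k\pi_{ki}\mathbb E\lambda_k'\le B_i\pi_i\min(\bar\lambda_i,\Lambda).$$

Since $T_i\le CS_i$, we get $T_i/A_i\le T_i/B_i\le C\min(\bar\lambda_i,\Lambda)$. Both $\|f_{\kappa_i}-x\|$ and $\|\Gamma f_{\kappa_i}\|$ are at most one. Hence, for a constant $C_1(K,\phi)$,

$$\sqrt\rho\le\|P_{ki}(v)\|\le C_1\min(\bar\lambda_i,\Lambda). \tag{19}$$

Also $c/\Lambda\le\kappa_i^2\le1$. By Lemma 2, the functions $f_\kappa$ with $\kappa$ in this range form a compact subset of $\mathcal H$. Truncation and mollification approximate each of them by odd nondecreasing Lipschitz functions. By compactness, any given accuracy is achieved with a common Lipschitz constant.

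Substitute such approximations for $f_{\kappa_i}$ in $p_i$ and $q_i$. Then (9) yields a kernel $\tilde h\in\mathcal K_M$, with $M=M(\varepsilon,\Lambda,K,\phi)$, such that at every $(k,i,v)$:

- $\|\tilde h-h^{\lambda'}\|\le1/4$;
- the values of $\Delta$ and of $\langle x,\cdot\rangle+\lambda'\Delta$ at $\tilde h$ are within $\varepsilon/4$ of their values at $h^{\lambda'}$.

*Step 2: Three classes of senders.* Write $L=\frac1N\sum_iL_i$, where $L_i$ collects the edges of sender $i$. Put $D_i=L_i(h^{\lambda'};\lambda')$, so that $D_i\le\pi_i\Lambda$ by (11). Let $Q=\max(2C_1,\,4/\gamma,\,2/\sqrt\rho)$.

If $\bar\lambda_i\le\Lambda/Q$, use $\tilde h$ for sender $i$. Where $\lambda>\lambda'=\Lambda$, (19) gives $\|h^{\lambda'}-x/2\|\le1/4$, so $\Delta(\tilde h)\ge0$. Where $\lambda<\lambda'=\sqrt\rho$, (19) gives $\Delta(h^{\lambda'})\le0$, so $\Delta(\tilde h)\le\varepsilon/4$. In both cases $(\lambda-\lambda')\Delta(\tilde h)\ge-\varepsilon/4$. Therefore

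$$L_i(\tilde h;\lambda)\ge D_i-\varepsilon\pi_i/2 .$$

If $\bar\lambda_i\ge Q\Lambda$, use $h^\circ$. Then

$$L_i(h^\circ;\lambda)\ge\tfrac\gamma2\pi_i(\bar\lambda_i-1)\ge\pi_i\Lambda\ge D_i .$$

If $\Lambda/Q<\bar\lambda_i<Q\Lambda$, use $h^\circ$ again. Then

$$L_i(h^\circ;\lambda)\ge0\ge D_i-Q\pi_i\bar\lambda_i .$$

*Step 3: Choosing $\Lambda$.* For $\Lambda=Q^2,Q^4,\dots,Q^{2J}$, the intervals $(\Lambda/Q,Q\Lambda)$ are disjoint. Take $J=\lceil2Q(1+2/\gamma)/\varepsilon\rceil$. By (18), for one of these values the sum of $Q\pi_i\bar\lambda_i/N$ over the third class is at most $\varepsilon/2$. The resulting kernel satisfies

$$L(h;\lambda)\ge D(\lambda')-\varepsilon\ge\mathrm{Cap}-\varepsilon .$$

The largest of the $J$ corresponding values of $M$ works for every $\lambda$ and every network. ∎

### B. Proof of Theorem 1 ii)

Let $\varepsilon<1$. In this proof, the constants in $O(\cdot)$ and $\asymp$ may also depend on $\varepsilon$.

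*Step 1: A kernel with room for correction.* Take the kernel of Lemma 3 and mix it with $h^\circ$, giving weight $\varepsilon$ to $h^\circ$. The result $h$ is credible and $M$-Lipschitz in $x$, and it satisfies

$$\eta[h]\ge\mathrm{Cap}-2\varepsilon,\qquad \sum_i\pi_{ki}\Delta(h_{ki}(v))\ge\frac{\varepsilon\gamma}2,\qquad F_i'\ge\varepsilon\gamma S_i,$$

where $F_i=F_i[h]$.

Let $(\tau_j)$ be the piecewise linear partition of unity on a uniform grid of mesh $\zeta$. Let $\mathcal B$ be the set of tuples $g=(g_i)$ of $\delta$-Lipschitz functions in $\mathcal H$. It is convex and compact in the uniform norm. For $g\in\mathcal B$, define

$$h^g_{ki}(v)=\sum_j\tau_j(v)\frac{\mathbb E_{v'}[\tau_j(v')h_{ki}(v')]}{\mathbb E\tau_j}+\frac{v\,g_i}{\sigma^2\alpha_k}.$$

The first term averages $h_{ki}(v')$ over $|v'-v|\le2\zeta$ and preserves its mean over $v$. Hence $F_i[h^g]=F_i$ and $\eta[h^g]=\eta[h]$. Moreover, the function $G_i[h^g]-\Gamma F_i-S_ig_i$ is $2\zeta MS_i$-Lipschitz.

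By concavity of $\Delta$, we can fix $\delta>0$, independently of $\zeta$, so that

$$\nu_k(v):=\sum_i\pi_{ki}\Delta(h^g_{ki}(v))\ge\varepsilon\gamma/4\qquad\text{for all }k,v,g .$$

Then fix $\zeta\le\delta/(4M)$. The functions $h^g_{ki}$ and $\nu_k$ are bounded and Lipschitz in their real arguments, with constants $O(1)$.

*Step 2: The mediator.* Agents report $r_i\in[-1,1]$. The mediator privately sends agent $k$

$$Y_k=\sum_ia_{ki}h^g_{ki}(r_k,r_i)+\omega_k(r_k)Z_k,\qquad \omega_k^2=\sigma^2n_k\nu_k\asymp1/d_k,$$

where the $Z_k$ are independent standard normal variables.

Suppose the other agents are truthful. After *any* own report $v$, agent $k$ optimally chooses $y_k=\psi_k(v,Y_k)$, the posterior mean of $\theta_k$. By independence, this does not depend on its true opinion. We prescribe these updates. Signals have full support, so Bayes' rule determines the beliefs after every report. It remains to choose $g$ so that truthful reporting is optimal.

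*Step 3: The posterior mean is close to the signal.* Fix $k$ and $v$. Write $Y=X+\omega Z$, where $X=\sum_iX_i$ and $X_i=a_{ki}h^g_{ki}(v,x_i)$. For $\Phi$ of polynomial growth, let $\bar\Phi(t)=\mathbb E\Phi(t+\omega Z)$. Differentiating the Gaussian density and applying Cauchy–Schwarz gives

$$\mathbb E\sup_{|t|\le\omega}|\bar\Phi^{(j)}(X+t)|\le C\omega^{-j}\|\Phi(Y)\|_2,\qquad j=1,2, \tag{20}$$

where $\|\cdot\|_2$ is the usual norm of a random variable. For large $d$, (20) covers all shifts of size $O(1/d_k)$ used below.

Take $\Phi(t)=\psi_k(v,t)-t$ and $U_i=a_{ki}x_i-X_i$. Since $\Phi(Y)=\mathbb E[\theta_k-Y\mid Y]$, Gaussian integration by parts gives

$$\|\Phi(Y)\|_2^2=\sum_i\mathbb E[U_i\bar\Phi(X)]-\omega^2\,\mathbb E\bar\Phi'(X).$$

The variables $U_i$ and $X_i$ are centered, of size $O(1/d_k)$, and independent of $X-X_i$. As in Stein's method, a Taylor expansion around $X-X_i$, together with (20), yields

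$$\mathbb E[U_i\bar\Phi(X)]=\mathbb E[U_iX_i]\,\mathbb E\bar\Phi'(X)+O(d_k^{-2})\|\Phi(Y)\|_2 .$$

The noise variance was chosen so that $\sum_i\mathbb E[U_iX_i]=\sigma^2n_k\nu_k=\omega^2$. The main terms cancel, and

$$\|\Phi(Y)\|_2=O(1/d_k). \tag{21}$$

*Step 4: Effect of a report on the audience.* If source $i$ reports $r$, then $X$ is replaced by $X-X_i+a_{ki}h^g_{ki}(v,r)$. Apply (20) with $j=1$ to $\Phi$ and to $\psi_k^2$, using (21) and $\|\psi_k(v,Y)^2\|_2\le\|\theta_k^2\|_2=O(1/d_k)$. It follows that both

$$\mathbb E[y_k\mid r_k=v,r_i=r]-a_{ki}h^g_{ki}(v,r)\qquad\text{and}\qquad\mathbb E[y_k^2\mid r_k=v,r_i=r]$$

are $O(a_{ki}/\sqrt d)$-Lipschitz in $r$, uniformly in $v$ and $g$.

*Step 5: Effect of a report on the reporter's information.* Let $R_k(v)$ be agent $k$'s least mean square error after reporting $v$. Its signal is equivalent to $Z+X(v)/\omega_k(v)$. Changing $v$ to $v'$ shifts this signal by a random amount $t$, independent of $Z$, with $|t|\le O(\sqrt{d_k})|v-v'|$.

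Apply the estimator that is optimal at $v$ to the shifted signal. When $v'$ is close enough to $v$ that $|t|\le1$, a Gaussian change of measure gives

$$R_k(v')-R_k(v)\le\big\|(\theta_k-y_k)^2\big\|_2\,\big\|e^{tZ-t^2/2}-1\big\|_2=O(d_k^{-1/2})|v-v'|.$$

Exchanging $v$ and $v'$ shows that $R_k$ is locally, and hence globally, $O(d^{-1/2})$-Lipschitz.

*Step 6: Exact incentives.* As in (6), a type $x$ that reports $r$ and then updates optimally pays $2\beta_i\big(\widetilde G_i(r)-x\widetilde F_i(r)\big)$, up to terms independent of $r$. Here

$$\widetilde F_i(r)=\sum_k\mathbb E[y_k\mid r_i=r],\qquad \widetilde G_i(r)=\sum_k\mathbb E\Big[\alpha_kx_ky_k+\frac{y_k^2}2\Bigm|r_i=r\Big]+\frac{R_i(r)}{2\beta_i}.$$

By Steps 1, 4, and 5, and since $\beta_iS_i\ge c$, we can write

$$\widetilde F_i=F_i+S_i\xi_i^g,\qquad \widetilde G_i=\Gamma F_i+S_i(g_i+\chi_i^g)+\text{const}.$$

The functions $\xi_i^g,\chi_i^g\in\mathcal H$ have Lipschitz constants at most $O(d^{-1/2})$ and $\delta/2+O(d^{-1/2})$, respectively. The operator $\Gamma$ does not increase Lipschitz constants. So for large $d$, the map

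$$g\mapsto(\Gamma\xi_i^g-\chi_i^g)_i$$

sends $\mathcal B$ into itself.

This map is continuous. Indeed, $\psi_k$ is a bounded ratio of Gaussian integrals, jointly continuous in $g$ and its arguments. Dominated convergence gives pointwise continuity, and the Lipschitz bounds make it uniform.

By Schauder's theorem, the map has a fixed point. There $\widetilde G_i=\Gamma\widetilde F_i+\text{const}$. Also, $\widetilde F_i$ is strictly increasing for large $d$, because its slope is at least $(\varepsilon\gamma-O(d^{-1/2}))S_i$. Reporting $r\ne x$ therefore raises the expected cost by

$$2\beta_i\int_x^r(t-x)\,d\widetilde F_i(t)>0 .$$

Truthful reports and the prescribed updates thus form a perfect Bayesian equilibrium.

Finally, (21) gives $\mathbb Ey_k^2=\mathbb E[\theta_ky_k]=\mathbb E[\theta_kY_k]+O(d_k^{-3/2})$. Hence

$$\eta=\eta[h^g]+O(d^{-1/2})\ge\mathrm{Cap}-3\varepsilon$$

for large $d$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

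## References

[1] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[2] A. Bizyaeva, A. Franci, and N. E. Leonard, "Nonlinear opinion dynamics with tunable sensitivity," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[3] A. C. R. Martins, "Continuous opinions and discrete actions in opinion dynamics problems," *Int. J. Mod. Phys. C*, vol. 19, 2008.

[4] F. Ceragioli and P. Frasca, "Consensus and disagreement: The role of quantized behaviors in opinion dynamics," *SIAM J. Control Optim.*, vol. 56, 2018.

[5] H. Munif, A. Couthures, V. S. Varma, S. Lasaulce, and T. Başar, "Network-induced strategic communication in opinion dynamics," arXiv:2607.16036, 2026.

[6] V. P. Crawford and J. Sobel, "Strategic information transmission," *Econometrica*, vol. 50, 1982.

[7] V. Krishna and J. Morgan, "The art of conversation: Eliciting information from experts through multi-stage communication," *J. Econ. Theory*, vol. 117, 2004.

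[8] M. Goltsman, J. Hörner, G. Pavlov, and F. Squintani, "Mediation, arbitration and negotiation," *J. Econ. Theory*, vol. 144, 2009.

[9] R. Alonso and H. Rantakari, "The art of brevity," *J. Econ. Behav. Organ.*, vol. 195, 2022.

[10] K. Kawamura, "A model of public consultation: Why is binary communication so common?" *Econ. J.*, vol. 121, 2011.

[11] J. Hagenbach and F. Koessler, "Strategic communication networks," *Rev. Econ. Stud.*, vol. 77, 2010.

[12] A. Galeotti, C. Ghiglino, and F. Squintani, "Strategic information transmission networks," *J. Econ. Theory*, vol. 148, 2013.

[13] A. Bhowmik, S. P. Ghosh, I. Kundu, and S. Saha, "Who says what: Strategic communication in networks," arXiv:2610.40230, 2026.

[14] M. Goltsman and G. Pavlov, "How to talk to multiple audiences," *Games Econ. Behav.*, vol. 72, 2011.

[15] J. Best, D. Quigley, M. Saeedi, and A. Shourideh, "Divide and confer: Aggregating information without verification," working paper, 2026.

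[16] Y. Dai and A. Merotto, "When is mediated communication possible?" arXiv:2611.10300, 2026.

[17] D. Austen-Smith and J. S. Banks, "Cheap talk and burned money," *J. Econ. Theory*, vol. 91, 2000.

[18] J. Watson, "Information transmission when the informed party is confused," *Games Econ. Behav.*, vol. 12, 1996.

[19] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, 1981.

[20] N. I. Al-Najjar and R. Smorodinsky, "Pivotal players and the characterization of influence," *J. Econ. Theory*, vol. 92, 2000.

[21] A. Smolin and T. Yamashita, "Information design in smooth games," 2026.

[22] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.
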